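# Belief Propagation and Sampling on Trees, Private against Every Semi-Honest Coalition

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the decisional Diffie–Hellman assumption, we give protocols for inference and sampling on a tree of $n$ parties in which no semi-honest coalition, whatever its size, learns more than its own outputs and the shape of the tree. Only neighbors communicate, there is no trusted setup, and the traffic on each link grows polylogarithmically in $n$. Inference returns each marginal with independent Gaussian error of size $2^{-k}$, at a cost polynomial in $k$. The results extend to graphs of bounded treewidth with a given decomposition.

## 1 Introduction

This paper shows that inference on a tree can be kept private from any number of colluding parties, at nearly the local cost of belief propagation. Suppose that firms in a supply network want to estimate their own risks of disruption, each knowing only its dealings with its immediate partners. Several firms may have a common owner, and the others cannot tell which. A guarantee against one curious firm is then of little use.

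Kearns, Tan and Wortman [17] proved such a single-party guarantee. Their main theorem lets each vertex of a tree learn only its marginal, using communication over two hops and secure computations among three vertices. Two neighbors can defeat that protocol. One holds the masked incoming messages and the other holds the masks, so together they read each message, although their outputs depend only on the product. The authors point to the difficulty of handling coalitions in a truly distributed protocol [17, footnote 2]. Their costs also grow with the length of the exact messages, which can be linear in the number $n$ of vertices.

We remove both limitations, assuming that the decisional Diffie–Hellman (DDH) problem is hard. In our protocol each vertex receives its marginal plus independent Gaussian noise of standard deviation $2^{-k}$. The view of *any* coalition, even one that listens on every link, can be simulated from the tree, the coalition's potentials and its noisy outputs. Messages pass only between neighbors, and each link carries polylogarithmically many bits in $n$, whatever the depth and degrees of the tree. Potentials may vanish, so evidence and hard constraints are allowed. Under the word-length convention of [17], the marginals can be made exact. We also obtain the same guarantee for sampling, and for graphs of bounded treewidth.

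Work since [17] has achieved low local cost or tolerance of large coalitions, but to our knowledge not both under comparable assumptions. Parter and Yogev [20] make general distributed algorithms private against a single vertex. The private max-sum algorithm of [24] assumes no collusion, and later constraint optimization protocols need an honest majority of agents [23] or of outside mediators [18]. General secure computation tolerates any coalition [14, 15], but involves every party in each of the $\Omega(n)$ gates of the inference circuit. Boyle, Jain, Prabhakaran and Yu [6] use fully homomorphic encryption to preserve the per-party communication of a protocol. Outputs are then decrypted jointly, however, and inference has $n$ different outputs. The closest result is that of Fernando, Komargodski, Liu and Shi [12]. They handle long outputs against all but one party, using all-to-all communication, a public-key infrastructure, threshold fully homomorphic encryption and indistinguishability obfuscation. Hubáček and Wichs [16] give evidence that something like obfuscation is needed for general long outputs.

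Our protocol avoids these tools by using the linearity of inference. We divide the tree recursively into connected clusters, and each cluster keeps its state secret-shared among all of its vertices. One honest member protects a cluster. The difficulty is a cluster with no honest member, which sees everything that it receives. We therefore make the downward pass an *exactly reversible* map on integers, so that what such a cluster sees can be recomputed from its outputs. The ingredients are known: cluster hierarchies [1, 2, 5], computation under a joint key [9, 13], multiplication triples [3], tree-structured QR factorization [10] (used for secure regression in [4]), and integer rotations [7]. What is new is their use to make propagation reversible, and the privacy proof that follows from it.

Throughout, parties follow the protocol, the coalition is fixed in advance, and the graph is not treated as a secret. Unlike [17], our main protocol uses a specific assumption, and large groups of vertices compute jointly, though only through messages between neighbors. Section 3.4 examines what is possible without these two features. For strictly positive potentials, trapdoor permutations and two-hop interaction already give privacy against every coalition. For general potentials, secure computations of bounded diameter cannot by themselves do so.

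## 2 Background and Tools from Cryptography

### 2.1 Privacy against Coalitions

The parties are the $n\ge2$ vertices of a connected graph $G=(V,E)$ of diameter $D$. They have distinct $O(\log n)$-bit names, know $n$, $|E|$ and $D$, and communicate over the edges in synchronous rounds. The security parameter is $\lambda$. All size parameters are bounded by some polynomial in $\lambda$, of arbitrary degree. In cost bounds, by contrast, $\mathrm{poly}(\cdot)$ denotes a fixed universal polynomial.

The *view* of a coalition $J\subseteq V$ consists of its inputs, its random choices, and all traffic on all edges. Parties outside $J$ are *honest*. We write $\approx$ for indistinguishability by polynomial-size circuits.

**Definition 1** *Let $\Phi$ be a possibly randomized functionality with one input and one output per vertex. A protocol computes $\Phi$* coalition-privately *if there is a polynomial-time simulator $\mathcal S$ such that, for every $J\subseteq V$ and every input vector $I$,*
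$$(\text{view of }J,\ \text{all outputs})\ \approx\ (\mathcal S(G,J,I_J,Y_J),\ Y),\qquad Y\sim\Phi(I).$$

The definition includes correctness. The DDH assumption provides, for each $\lambda$, a public group of prime order greater than $2^\lambda$ with generator $g$, in which $(g^s,g^r,g^{rs})$ for random $r,s$ is indistinguishable from a uniform triple.

### 2.2 Joint Encryption along a Tree

A *committee* is a set of $\nu$ vertices, numbered $1,\dots,\nu$, with a rooted tree in $G$ on exactly those vertices. To *pool* group elements, each member contributes one, partial products travel to the root, and the total travels back. Each edge of the tree carries two elements. In the proofs we let the coalition see every individual contribution.

Suppose that member $i$ has integers $a_i,b_i,d_i$, with sums $a,b,d$. The following joint ElGamal protocol reveals $W=ab+d$. Member $i$ picks random exponents $s_i,r_i,t_i$, and the committee pools, in order,

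1. $y=\prod_i g^{s_i}$;
2. $(c_1,c_2)=\prod_i(g^{r_i},\ y^{r_i}g^{a_i})$;
3. $(c_3,c_4)=\prod_i(c_1^{b_i}g^{t_i},\ c_2^{b_i}y^{t_i}g^{d_i})$;
4. $c_5=\prod_i c_3^{s_i}$.

Then $c_4/c_5=g^W$. Put $H=\lceil\lambda\sqrt\nu\rceil$. The members divide the integers in $[-3H^2,3H^2]$ among themselves and test $O(\lambda^2)$ candidates each. The one who finds $W$ announces it along the tree. If nobody does, they use the value 0.

**Lemma 1** *Under DDH, the view of $J$ in this protocol can be simulated from $W$ and the inputs of $J$.*

*Proof.* If every member is in $J$, run the protocol. Otherwise fix an honest member $h$. Its contribution in step 1 equals $y/\prod_{i\ne h}g^{s_i}$, and its contribution in step 4 equals $c_4g^{-W}/\prod_{i\neq h}c_3^{s_i}$. So the view can be generated from a uniform $y$ without knowing its logarithm. By DDH we may now replace each honest pair $(g^{r_i},y^{r_i})$ and $(g^{t_i},y^{t_i})$ by a uniform pair. The honest contributions in steps 2 and 3 become uniform, and the honest inputs are no longer needed. The final announcement is determined by $W$. ∎

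We use this protocol in two ways.

To **open** a bit $x=\bigoplus_i x_i$, where member $i$ holds $x_i$, set $a_i=b_i=0$. Let $d_i$ be the Hamming weight of a random $\lambda$-bit string of parity $x_i$. Then $x=W\bmod2$.

To make a **triple**, member $i$ draws $a_i$ and $b_i$ independently from $\mathrm{Binomial}(2\lambda,\frac12)-\lambda$. It lets $d_i$ be a sum of $2\lambda$ independent uniform elements of $\{-H,\dots,H\}$. It keeps $a_i,b_i,d_i$ modulo 2, and the root adds $W$ to its third bit. These bits are XOR-shares of $\bar a=a\bmod 2$, $\bar b=b\bmod 2$ and $\bar a\bar b$.

**Lemma 2** *Assume DDH.*

*(a) The view of $J$ in an opening can be simulated from $x$ and the bits $x_i$ held by $J$.*

*(b) A triple is correct except with probability $6e^{-\lambda}$. If some member is honest, then $(\bar a,\bar b)$ is indistinguishable from two uniform bits, given the view of $J$.*

*Proof.* (a) Let $P_\pm(z)=((1\pm z)/2)^\lambda$. The generating function of $d_i$ is $P_++\epsilon_iP_-$, where $\epsilon_i=(-1)^{x_i}$. Flipping two bits $x_i,x_j$ changes the generating function of $d_i+d_j$ by $2(\epsilon_i+\epsilon_j)P_+P_-$. The coefficients of $P_+P_-=((1-z^2)/4)^\lambda$ have absolute sum $2^{-\lambda}$. Hence any two assignments of honest bits with the same parity give laws for the honest sum that are within $2\nu2^{-\lambda}$ in total variation. The simulator picks any assignment of the right parity, draws the $d_i$, and applies Lemma 1.

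(b) By Hoeffding's inequality, each of the events $|a|>H$, $|b|>H$ and $|d|>2H^2$ has probability at most $2e^{-\lambda}$. Outside them $|W|\le3H^2$, and the triple is correct.

Let $h$ be honest. Condition on $b_h$ and on the draws of all other members, so that $W=ba_h+d_h+\text{const}$. Let $U$ be the uniform measure on $\{-H,\dots,H\}$ and $U_b$ its translate by $b$. Up to sign and translation, the signed measure
$$j\mapsto\mathbf E\big[(-1)^{a_h}\mathbf 1\{W=j\}\big]$$
is the $2\lambda$-fold convolution of $(U-U_b)/2$. Its $\ell_1$ norm is at most $(|b|/(2H+1))^{2\lambda}$, which is at most $4^{-\lambda}$ when $|b|\le H$.

So $(-1)^a$ and $(-1)^{a+b}$ each have correlation at most $4^{-\lambda}+2e^{-\lambda}$ with any $[-1,1]$-valued function of $W$ and the other members' draws. By symmetry the same holds for $(-1)^b$. These are the three nontrivial characters of $(\bar a,\bar b)$. The pair is therefore within $O(2^{-\lambda})$ of being uniform and independent of $W$ and those draws. Lemma 1 simulates the view from the latter. ∎

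### 2.3 Computing on Shared Bits

A committee *holds* a bit if the bit is the XOR of shares kept by its members. A *program* is a publicly fixed sequence of polynomially many operations of the following kinds.

- **Input.** One member uses an input bit as its share, and the others use 0.
- **Coin.** Every member draws a uniform share.
- **Gate.** XOR and NOT are local. For the AND of $x$ and $y$, make a fresh triple and open $e=x\oplus\bar a$ and $f=y\oplus\bar b$. Shares of $xy=\bar a\bar b\oplus e\bar b\oplus f\bar a\oplus ef$ are then computed locally [3].
- **Hand up.** A bit passes to a larger committee, whose additional members take the share 0.
- **Hand down.** To pass $x$ to a subcommittee, its members draw fresh uniform shares of a bit $\rho$. The larger committee opens $x\oplus\rho$, and the root of the subcommittee adds this to its share.

Each operation costs $\mathrm{poly}(\lambda)$ bits per edge of the committee's tree, and a number of rounds proportional to its depth.

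Call a committee *captured* if all its members lie in $J$. Let $\omega$ list the values of all the coins. Evaluating the program in the clear on $\omega$ gives a value to every bit. Let $\mathrm{cap}(\omega)$ list the coins of captured committees and the bits handed down to captured committees.

**Lemma 3** *Except with negligible probability, all held bits have their correct values. Under DDH there is a polynomial-time $\mathcal S_0$ such that*
$$(\text{view of }J,\ \omega)\approx(\mathcal S_0(G,J,I_J,\mathrm{cap}(\omega)),\ \omega).$$

*Proof.* Correctness follows from Lemma 2(b). The simulator goes through the operations and maintains the shares of $J$.

In a captured committee it knows all shares and inputs, and it runs the real operation. The only exception is a coin, whose shares it draws uniformly subject to the value in $\mathrm{cap}(\omega)$.

In any other committee, it performs the local steps of $J$ and draws the coin shares of $J$ uniformly. For an AND gate, it generates a triple by itself, since this needs no inputs. It then simulates the two openings with uniform results. For a hand-down, it draws the shares of $\rho$ that belong to $J$ and simulates the opening. If the subcommittee has an honest member, the result is uniform. Otherwise the result is $x\oplus\rho$, and the simulator knows both terms.

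Fix $\omega$, and consider the hybrid in which the first $j$ operations are real and the rest are simulated. Simulated operations never read honest shares. To compare consecutive hybrids, it therefore suffices to compare the coalition's view of one operation, started from any correct sharing. For an AND gate, apply Lemma 2(a) to the openings and then Lemma 2(b) to $(e,f)$. For a hand-down, apply Lemma 2(a). In the remaining cases the two views have the same law. ∎

## 3 Coalition-Private Belief Propagation

Each vertex $v$ has a variable with $q\ge2$ values. The *factors* are the $m$ elements of $\mathcal F=V\cup E$. Factor $f$ has a potential $\psi_f$, whose values are nonnegative $\ell$-bit integers known to the one or two vertices that $f$ touches. The model is
$$\mathbf P(x)=\frac1Z\prod_{f\in\mathcal F}\psi_f(x),\qquad Z>0.$$
Evidence is entered by setting values of vertex potentials to zero. Let $p_v\in\mathbb R^q$ be the marginal at $v$.

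Exact marginals can have $\Omega(n)$ digits, and the errors of an ordinary approximation can themselves leak information [11]. We therefore specify the error completely. For an integer $k\ge0$, the functionality $\mathrm{Marg}_k$ gives vertex $v$ the vector
$$p_v+2^{-k}\gamma_v,$$
rounded to the nearest multiple of $1/\Delta$. Here the $\gamma_v$ are independent standard Gaussian vectors, and $\Delta\ge2^{k+\lambda}$ is a public integer fixed in Section 3.2.

### 3.1 Clusters

For $C\subseteq\mathcal F$, let $V(C)$ be the set of vertices touched by $C$. We call $C$ a *cluster* if the graph $G_C=(V(C),C\cap E)$ is connected. Its *boundary* is $\partial C=V(C)\cap V(\mathcal F\setminus C)$. A *hierarchy* is a binary tree of clusters with root $\mathcal F$ and single factors as leaves, in which each internal cluster is the disjoint union of its two children. Its *width* $\beta$ is the largest size of a boundary. The next lemma is a version of standard constructions [2, 5].

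**Lemma 4** *A connected graph of treewidth $w$ has a hierarchy of width at most $6(w+1)$ and height $O(w\log^2n)$. A tree has one of width at most 6 and height $O(\log^2 n)$, which its vertices can build in $D\,\mathrm{poly}(\log n)$ rounds with $\mathrm{poly}(\log n)$ bits per edge.*

*Proof.* Put $c=w+1$, or $c=1$ for a tree. For any subgraph and any set $U$ of its vertices, one can delete at most $c$ vertices so that every remaining component contains at most half of $U$ [21].

Given a set of *marked* vertices, link two factors if they share an unmarked vertex, and call the resulting connected classes *pieces*. Start with the piece $\mathcal F$ and no marks. A phase treats a piece $C$ that has at least two factors and a marked set $S$ with $\partial C\subseteq S\subseteq V(C)$ and $|S|\le4c$. In $G_C$, choose a separator $X_1$ for $V(C)\setminus S$ and a separator $X_2$ for $S$, and mark their vertices one at a time.

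When marking $v$ splits a piece, all the resulting parts touch $v$, so every union of them is a cluster. Join the parts by a balanced binary tree, of height at most $\lceil\log_2m\rceil$. All boundaries that arise lie in $S\cup X_1\cup X_2$, and so have size at most $6c$.

Consider a piece with at least two factors at the end of the phase. Its unmarked vertices form a connected set, to which all its other vertices are adjacent. It therefore has at most half as many unmarked vertices as $C$ had. Its vertices outside $X_2$ lie in one component of $G_C-X_2$, so it has at most $|S|/2+2c\le4c$ marked vertices. The invariant is restored, and after $O(\log n)$ phases every piece is a single factor.

On a tree, each separator is a weighted centroid, found by summing subtree weights inside the piece. The parts created at $v$ correspond to the factors at $v$. So $v$ can choose the balanced tree and send each part its position in it. Each vertex thereby learns the positions of its own factors in the hierarchy. Distinct pieces have disjoint edges and work in parallel. ∎

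Cluster $C$ will be served by the committee $V(C)$, with a breadth-first tree of $G_C$. This tree has depth $O(\beta D)$. The claim is clear for $C=\mathcal F$. Otherwise, a shortest path in $G$ from a vertex of $V(C)$ to $\partial C$ stays in $G_C$, so the connected graph $G_C$ is covered by at most $\beta$ balls of radius $D$. When $G$ is a tree, a constant number of sweeps of $G_C$ suffice to choose a root, number the members, and announce the boundaries of $C$ and its children. For other graphs we assume that the hierarchy and this committee information, which depend only on $G$, are given.

Put $Q=q^\beta$. For an assignment $x$ to $\partial C$, let $t_C(x)$ be the sum of $\prod_{f\in C}\psi_f$ over all extensions of $x$ to $V(C)$. At a leaf, $t_f=\psi_f$. If $C$ has children $A$ and $B$, then $V(A)\cap V(B)\subseteq\partial A\cap\partial B$, and we have the sum-product rule
$$t_C(x)=\sum_y t_A(y)\,t_B(y).\tag{1}$$
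Here $y$ ranges over the at most $Q^2$ extensions of $x$ to $\partial A\cup\partial B$. For these $y$ define
$$\kappa_C(y\mid x)=t_A(y)\,t_B(y)/t_C(x),\tag{2}$$
with the value 0 if $t_C(x)=0$.

Factors outside $C$ meet $V(C)$ only in $\partial C$. Hence (2) is the conditional law of $y$ under $\mathbf P$, for every $x$ of positive probability. Let $\pi_C$ be the marginal of $\mathbf P$ on $\partial C$. Summing (2) over the unwanted variables gives matrices $K_A$ and $K_B$, each of whose columns is zero or a probability vector, with
$$\pi_A=K_A\pi_C,\qquad\pi_B=K_B\pi_C.\tag{3}$$
At the root $\pi_{\mathcal F}$ is the scalar 1, and at a vertex leaf $\pi_v=p_v$.

We evaluate (1) in floating point with $L$-bit mantissas, where $L\ge\ell$. Exponents need $O(\log(m\ell q))$ bits. There are no subtractions, so zeros are exact, and by induction the logarithm of each nonzero entry has error $O(|C|Q^2 2^{-L})$. Taking $L=\ell+O(\log(mQ/\varepsilon))$ thus gives every $\kappa_C$ to within any desired additive error $\varepsilon$.

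### 3.2 Reversible Propagation

It would be natural to send each $\pi_C$ down the hierarchy by (3). But a captured cluster would then see its marginals without their noise. We instead send a short vector that is determined by the cluster's eventual outputs. All vector norms in this section are Euclidean, and $(u;v)$ denotes vertical stacking.

**Lemma 5** *Let $M$ be an integer matrix with $2Q$ rows and at most $Q$ columns. In deterministic polynomial time one can find an integer matrix $R$ with $Q$ rows and a description of a bijection $\hat T$ of $\mathbb Z^{2Q}$, computable in polynomial time in both directions, such that for some orthogonal matrix $T$:*

*(a) $\|\hat T(u)-Tu\|\le14Q^2$ for all $u\in\mathbb Z^{2Q}$;*

*(b) every column of $TM-(R;0)$ has norm at most $16Q^2$.*

*Proof.* For rational $\tau\in[-1,1]$, perform in sequence the updates
$$x\leftarrow x-\lfloor\tau y\rfloor,\qquad y\leftarrow y+\Big\lfloor\frac{2\tau x}{1+\tau^2}\Big\rfloor,\qquad x\leftarrow x-\lfloor\tau y\rfloor.$$
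Each is a bijection of $\mathbb Z^2$ with an evident inverse. Without the floors, they compose to the rotation by $2\arctan\tau$. Each shear has norm at most 2, so the floors change the result by at most $4+2+1=7$.

The second coordinate of the exact rotation of $(x,y)$ equals $\pm x$ at $\tau=\pm1$, and it is $2\|(x,y)\|$-Lipschitz in $\tau$. Bisection therefore finds a dyadic $\tau$ of polynomial length that makes this coordinate at most 1 in absolute value.

Now carry out Givens elimination. For each column $j$ in order, and each row $i>j$, choose $\tau$ in this way for the entries $(j,j)$ and $(i,j)$. Apply the integer rotation to rows $j$ and $i$ of every column, and overwrite entry $(i,j)$ with 0. Each column then differs from its exact rotation by at most 8. Earlier zeros persist because $(0,0)$ is fixed. After fewer than $2Q^2$ steps the matrix has the form $(R;0)$.

Let $\hat T$ be the composition of the integer rotations, and $T$ the product of the exact ones. Exact rotations preserve the norms of earlier errors, so the errors at most add. ∎

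No assumption on the rank or conditioning of $M$ is needed. Now set
$$N=mQ,\qquad s=2^\lambda N^3,\qquad\Delta=2^ks.$$

**The upward pass** computes the floating-point tables $t_C$. It also computes for each cluster an integer matrix $R_C$, with $Q$ rows and one column per assignment to $\partial C$. At a vertex leaf $R_v=(\Delta I_q;0)$, and at an edge leaf $R_e=0$. At an internal cluster, form an integer matrix $M_C$ whose entries are within 2 of those of $(R_AK_A;R_BK_B)$. Lemma 5 applied to $M_C$ gives $R_C$, $\hat T_C$ and $T_C$.

Each column of $M_C$ has error at most $2\sqrt{2Q}\le3Q^2$. By induction, the columns of $R_C$ have norm at most $|C|\Delta+19(|C|-1)Q^2$. So it suffices to know $\kappa_C$ to within $1/(mQ^2(\Delta+19Q^2))$ in order to form $M_C$. Since $\pi_C$ is a probability vector, (3) and Lemma 5(b) give
$$\|T_C(R_A\pi_A;R_B\pi_B)-(R_C\pi_C;0)\|\le19Q^2.\tag{4}$$
Everything computed at $C$ in this pass is a deterministic function of the potentials in $C$.

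**The downward pass** uses a noise vector $\xi_0\in\mathbb Z^Q$, and a noise vector $\xi_C\in\mathbb Z^Q$ for each of the $m-1$ internal clusters. It computes
$$z_{\mathcal F}=R_{\mathcal F}+\xi_0,\qquad(z_A;z_B)=\hat T_C^{-1}(z_C;\xi_C).\tag{5}$$
Vertex $v$ outputs the first $q$ coordinates of $z_v/\Delta$.

Collect the noise into $\xi\in\mathbb Z^N$, and the leaf vectors into $z=(z_f)_{f\in\mathcal F}=\Psi(\xi)$. Each step of (5) is reversible, so $\Psi$ is a bijection of $\mathbb Z^N$. Let $\bar z=(R_f\pi_f)_{f\in\mathcal F}$. Its entries are those of the vectors $\Delta p_v$, padded with zeros.

**Lemma 6** *Let $\gamma$ be standard Gaussian in $\mathbb R^N$, and let $[\cdot]$ denote rounding to the nearest integer vector. The laws of $\Psi([s\gamma])$ and $[\bar z+s\gamma]$ are within $O(2^{-\lambda})$ in total variation.*

*Proof.* Fix $\xi$ and put $e_C=z_C-R_C\pi_C$, so that $e_{\mathcal F}=\xi_0$. By (4), (5) and Lemma 5(a),
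$$\|T_C(e_A;e_B)-(e_C;\xi_C)\|\le33Q^2.$$
Start with the vector $\xi$ and, going down the hierarchy, replace each block $(e_C;\xi_C)$ by $(e_A;e_B)$. Each replacement changes the norm by at most $33Q^2$, and the final vector is $\Psi(\xi)-\bar z$. With $\eta=34N^2$, it follows that
$$\|\Psi(\xi)+t-\bar z\|\le\|\xi+t\|+\eta\qquad\text{for all }t\in[-\tfrac12,\tfrac12]^N.$$
If $\varphi$ is the density of $s\gamma$, then
$$\varphi(\Psi(\xi)+t-\bar z)\ \ge\ \varphi(\xi+t)\Big(1-\frac{\eta\|\xi+t\|}{s^2}-\frac{\eta^2}{2s^2}\Big).$$
Integrated over $t$, the left side is the mass that the second law gives to the point $\Psi(\xi)$. Since $\Psi$ is injective, the integral of $\varphi(\xi+t)$ is the mass that the first law gives to that point. Summing the positive parts of the differences over $\xi$ bounds the distance by
$$\frac{\eta\,\mathbf E\|s\gamma\|}{s^2}+\frac{\eta^2}{2s^2}\le\frac{\eta\sqrt N}{s}+\frac{\eta^2}{2s^2}=O(2^{-\lambda}).\qquad∎$$

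The generation of the noise must be reversible too. Let $\gamma_1$ be a standard Gaussian. For integers $|j|\le\lambda s$, let $\theta_j$ be an integer within 1 of $2^{L'}\Pr(s\gamma_1<j+\frac12)$, computed by a fixed polynomial-time algorithm. For a suitable $L'=O(\lambda^2+\log s)$ these thresholds are increasing. To draw a coordinate of $\xi$, read $L'$ coins as an integer $u$, and find by binary search the least $j$ with $u<\theta_j$. Return $\lambda s+1$ if there is none. The result is within $O(2^{-\lambda})$ of $[s\gamma_1]$ in total variation. The coins that produce a given result form an interval with efficiently computable endpoints.

### 3.3 The Coalition-Private Protocol

The protocol **ReversibleProp** runs the two passes as a program in the sense of Section 2.3. Each potential is entered at its leaf by a vertex that knows it. On the way up, the committee of $C$ is handed $t_A,R_A,t_B,R_B$. It evaluates a circuit for $t_C$, $R_C$ and the description of $\hat T_C$, and keeps these in shared form. On the way down, it draws the coins for $\xi_C$, evaluates (5), and hands $z_A$ and $z_B$ down. The root committee also draws the coins for $\xi_0$. The committee of the leaf $v$ is $\{v\}$, so $v$ ends with $z_v$ in the clear.

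**Theorem 1** *Assume DDH. On every tree, with any nonnegative $\ell$-bit potentials such that $Z>0$,* **ReversibleProp** *computes $\mathrm{Marg}_k$ coalition-privately. Only neighbors communicate. For some*
$$\Gamma=\mathrm{poly}(\lambda,q,\ell,k,\log n),$$
*each edge carries at most $\Gamma$ bits in total, vertex $v$ does at most $\Gamma\deg(v)$ work, and there are at most $\Gamma D$ rounds. The same holds on every connected graph of treewidth $w$, with $q^w$ in place of $q$, if the hierarchy of Lemma 4 and its committees are given.*

*Proof.* All numbers in the two passes have $\mathrm{poly}(\lambda,Q,\ell,k,\log n)$ bits, so each committee evaluates circuits of that size. At each level of the hierarchy, a factor lies in at most one cluster, and the clusters of the level work in parallel. The costs follow from Lemma 4 and the costs of the operations in Section 2.3.

For privacy, fix $J$. We first show that $\mathrm{cap}(\omega)$ can be sampled from the leaf vectors of the captured clusters. Suppose that the committee of $C$ is captured. Then $J$ knows every potential in $C$, and the committees of all descendants of $C$ are captured too. So the upward pass inside $C$ can be recomputed from $I_J$. Given $(z_f)_{f\in C}$, we can then run (5) backwards from the leaves:
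$$(z_C;\xi_C)=\hat T_C(z_A;z_B).$$
If the root is captured, we also obtain $\xi_0=z_{\mathcal F}-R_{\mathcal F}$. This recovers every vector handed down to a captured committee, and all the noise drawn by one. Finally, for each recovered noise coordinate, draw its coins uniformly from the corresponding interval, and abort if that interval is empty. Call this procedure $\mathrm{Rev}$. It reads only $I_J$ and the part $z_{\rm cap}$ of $z$ that belongs to captured leaves.

Since $\Psi$ is a bijection, conditioning on $z$ is the same as conditioning on $\xi$. Under this conditioning the blocks of coins are independent and uniform on their intervals. Hence $(\mathrm{cap}(\omega),z)$ and $(\mathrm{Rev}(I_J,z_{\rm cap}),z)$ have exactly the same law. By Lemma 3,
$$(\text{view of }J,\ z)\approx\big(\mathcal S_0(G,J,I_J,\mathrm{Rev}(I_J,z_{\rm cap})),\ z\big).$$

By Lemma 6 and the accuracy of the noise sampler, we may replace $z$ on the right by $z^*=[\bar z+s\gamma]$, at a cost of $O(N2^{-\lambda})$ in total variation. The output coordinates of $z^*$, divided by $\Delta$, are exactly the outputs of $\mathrm{Marg}_k$. Its other coordinates are independent copies of $[s\gamma_1]$. A vertex leaf is captured only if that vertex is in $J$. So the simulator obtains $z^*_{\rm cap}$ by scaling the outputs of $J$ and drawing the other coordinates itself. It then applies $\mathrm{Rev}$ and $\mathcal S_0$. ∎

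Two variants follow from the same proof.

**Exact Marginals:** Suppose that $Z<2^\Lambda$ for a public $\Lambda$, as holds under the word-length convention of [17]. Take $k=2\Lambda+\lambda$. Except with negligible probability, every output is within $2^{-2\Lambda-1}$ of the true value, which is a fraction with denominator below $2^\Lambda$. Continued fractions recover that value, and a simulator can add the noise itself. Thus under DDH the *exact* marginals of a tree are computed coalition-privately, with $\mathrm{poly}(\lambda,q,\ell,\Lambda,\log n)$ bits per edge.

**Coarser Outputs:** In $R_v$ we may replace $I_q$ by any public $q\times q$ zero-one matrix with at most one 1 in each column. Vertex $v$ then receives only the noisy probabilities of some disjoint events, and Theorem 1 holds for these reduced outputs.

### 3.4 The Reach of Small Secure Computations

In [17], all the cryptography for belief propagation lies inside secure computations on sets of diameter two. We now ask what this architecture can achieve against coalitions.

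Suppose first that $G$ is a tree and all potentials are positive. Let $\mu_{i\to j}$ be the usual sum-product message, divided by the greatest common divisor of its entries. The protocol **EdgeProp** follows the usual schedule and shares each message between the two ends of its edge. To send $\mu_{i\to j}$, vertex $i$ picks a random string $\rho_{ij}$. Then $i$ and its neighbors securely compute $\mu_{i\to j}\oplus\rho_{ij}$ from the shares of the incoming messages, and only $j$ receives the result. At the end, each vertex obtains its marginal from one more secure computation with its neighbors.

These functionalities are deterministic. Given enhanced trapdoor permutations, any such functionality can be computed privately against every semi-honest coalition, using pairwise encrypted channels and two-party oblivious transfer. The resulting protocols may replace trusted calls in a larger private protocol [14, Chapter 7].

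**Theorem 2** *Assume that enhanced trapdoor permutations exist. On a tree of maximum degree $d$ with positive integer potentials and $Z<2^\Lambda$,* **EdgeProp** *computes the exact marginals coalition-privately. Parties interact only within distance two, by encrypted messages and two-party oblivious transfer. Each edge carries $\mathrm{poly}(\lambda,q,\Lambda,d)$ bits.*

*Proof.* With trusted calls, the coalition sees its outputs, independent uniform strings, and the messages on edges with both ends in $J$. It suffices to compute $\mu_{i\to j}$ efficiently from $p_i$, $p_j$ and $\psi_{ij}$.

The joint marginal on the edge has the form $P(x,y)=\alpha(x)\psi_{ij}(x,y)\alpha'(y)$, and $\mu_{i\to j}(y)\propto\sum_x\alpha(x)\psi_{ij}(x,y)$. Since $\alpha(x)\propto P(x,1)/\psi_{ij}(x,1)$, it is enough to find $P$. This matrix is the unique diagonal scaling of $\psi_{ij}$ with row sums $p_i$ and column sums $p_j$ [22]. A positive scaling $P'$ whose row sums and column sums each have $\ell_1$ error at most $\varepsilon$ can be found in time polynomial in the input length and $\log(1/\varepsilon)$ [19].

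Write $\ln(P/P')=u(x)+v(y)$ with $v(1)=0$, and let $\delta=\max|\ln(P/P')|$. Then $|u|\le\delta$ and $|v|\le2\delta$, so
$$\sum_{x,y}(P-P')\ln(P/P')\le3\delta\varepsilon.$$
Every term is nonnegative, and $P\ge2^{-\Lambda}$ entrywise. The term at which $\delta$ is attained is therefore at least $2^{-\Lambda}(1-e^{-\delta})\delta$, which gives $1-e^{-\delta}\le3\cdot2^\Lambda\varepsilon$. For $\varepsilon=2^{-3\Lambda-5}$ we get $|P-P'|<2^{-2\Lambda-1}$ entrywise. The entries of $P$ are multiples of $1/Z$, so continued fractions recover them. ∎

Positivity cannot be dropped in this architecture. The proof is the classical rectangle argument for the AND function (compare [8]).

**Proposition 1** *Let $r\ge1$. Consider protocols whose only interaction is a fixed sequence of trusted computations on vertex sets of diameter at most $r$. On the path with $r+2$ vertices and zero-one potentials, no such protocol computes the marginals with statistical privacy against the coalition of the $r$ interior vertices.*

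*Proof.* Take binary variables, with an equality constraint on every edge. Give the two endpoints the potentials $(1,a)$ and $(1,b)$, where $a,b\in\{0,1\}$, and give the other vertices $(1,1)$. Every marginal is $(1,0)$ if $ab=0$, and $(\frac12,\frac12)$ if $ab=1$.

No call contains both endpoints. So the probability of a view $\tau$ of the coalition factors as $P_{ab}(\tau)=f_a(\tau)h_b(\tau)$, and
$$\sum_\tau\sqrt{P_{01}(\tau)P_{10}(\tau)}=\sum_\tau\sqrt{P_{00}(\tau)P_{11}(\tau)}.$$
Privacy makes the left side $1-o(1)$. Correctness makes the right side $o(1)$, since the view determines the coalition's outputs. ∎

## 4 Coalition-Private Sampling

We turn to the functionality $\mathrm{Samp}$, which draws $x\sim\mathbf P$ and gives $x_v$ to vertex $v$. Kearns, Tan and Wortman approximate it on arbitrary graphs by Gibbs sampling. They state that their sampler also resists coalitions. As it is described, however, a vertex and its distinguished neighbor jointly hold every intermediate value of that vertex. For bounded treewidth, the hierarchy gives a coalition-private sampler whose cost does not depend on a mixing time.

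The protocol **ClusterSample** computes the tables $t_C$ as before. On the way down, the committee of $C$ holds an assignment $x$ to $\partial C$, which is empty at the root. It draws $O(\lambda+\log Q)$ coins and reads them as an integer. A circuit divides the range of this integer into intervals, one for each extension $y$ of $x$ to $\partial A\cup\partial B$. Their relative lengths are within $2^{-\lambda}$ of $\kappa_C(\cdot\mid x)$ in total variation. If $t_C(x)=0$, one fixed extension gets the whole range. The committee selects $y$ by its coins, and hands the restrictions of $y$ to $\partial A$ and $\partial B$ down to the children.

**Theorem 3** *Assume DDH. On every tree with nonnegative $\ell$-bit potentials and $Z>0$,* **ClusterSample** *computes $\mathrm{Samp}$ coalition-privately. Only neighbors communicate, and the costs are those of Theorem 1 with $k=0$. The extension to treewidth $w$ holds under the same condition as there.*

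*Proof.* Each variable is assigned exactly once, at the lowest cluster that contains all the factors touching it. With exact conditional laws, the probability of a full assignment would telescope:
$$\prod_{C\text{ internal}}\frac{t_At_B}{t_C}=\frac{\prod_ft_f}{t_{\mathcal F}}=\frac1Z\prod_f\psi_f.$$
Coupling the choices one at a time shows that the actual sample is within $m2^{-\lambda}$ of $\mathbf P$ in total variation.

Given the full sample, the coins of the clusters are independent, and those of $C$ are uniform on the interval that was selected. This interval and the assignment handed to $C$ are determined by the potentials in $C$ and the sampled values on $V(C)$. If the committee of $C$ is captured, these are inputs and outputs of $J$. So $\mathrm{cap}(\omega)$ can be drawn from them with exactly the right conditional law. Apply Lemma 3, and then replace the actual sample by an ideal one. The costs are counted as in Theorem 1. ∎
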